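# Accuracy Parity in α-Fair Allocation: When It Is Free and Who Pays for It

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that guides resource allocation is often asked to be accurate, to be equally accurate across groups, and to induce equitable decisions. We determine how these goals trade off in the end-to-end fairness model of Wang and Chen, with squared error and group-based $\alpha$-fairness, $\alpha\ne1$. We consider large instances with bounded impacts and costs, atomless features that reveal the group, and predictors that are bounded below but otherwise unrestricted.

With one budget, accuracy parity can be added to every bounded predictor in every population at vanishing extra regret if and only if $1/3<\alpha<2+\sqrt3$. Sufficiency extends to convex feasible sets with balanced utilities and to several resources without ties.

For one budget and $\alpha$ in this range, we characterize the limiting Pareto frontier of the three objectives. Each frontier point either comes from minimizing regret under upper bounds on group errors, or can be approached only by concentrating error on a vanishing fraction of stakeholders. When the scalarized objective has no population minimizer and its weights avoid finitely many ratios, we find the exact scale of this concentration. At $\alpha=2$, every predictor within $O(m^{-3/10})$ of optimal then leaves $\Theta(m^{3/5})$ of the $m$ stakeholders with a $\Theta(m^{-1/10})$ fraction of their full-information allocation. We also give the sharp bound on the fairness weight under which such concentration is never forced.

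## 1 Introduction

Hospitals and public agencies often divide scarce resources according to predicted benefit. Fairness can be demanded of the predictions, whose errors should be similar across groups, and of the allocation, whose utilities should be equitable. Wang and Chen (2026) combine these demands in *end-to-end fairness optimization* (E2EFO). They score a predictor by its mean squared error, the disparity of that error across groups, and the regret of the resulting $\alpha$-fair allocation. Their *fair decision-focused learning* (FDFL) methods train on all three scores.

In their experiments, disparity often falls at no visible cost in regret, and they recommend monitoring the three scores in deployment. They leave the characterization of the Pareto frontier open. We ask when parity really is free, and what a predictor must do to obtain it.

A small example shows why the second question matters. Take a large instance with two groups of equal size, unit costs and $\alpha=2$. Impacts are $1$ or $2$ with equal probability in the first group, and $2$ or $4$ in the second. Predicting the means $1.5$ and $3$ minimizes regret, and the group errors are $1/4$ and $1$. Consider two ways to equalize them.

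- Raise every prediction in the first group by $\sqrt3/2$. Welfare worsens by about $1.3\%$.
- Predict $24$ for one member of the first group in $675$. Welfare worsens by about $0.2\%$, and these members lose three quarters of their allocation.

Both predictors have the same error and no disparity, so the second one Pareto dominates the first. Making the affected set smaller and its treatment worse lowers regret further.

We show that this behavior is a general feature of the model. We assume large instances, bounded impacts and costs, atomless features that reveal the group, and $\alpha\neq1$. Predictors are arbitrary functions bounded below. There is one budget unless stated otherwise. Our contributions are the following.

1. **A sharp range for free parity.** Parity can be added to every bounded predictor in every population at vanishing extra regret exactly when $1/3<\alpha<2+\sqrt3$ (Theorem 1). Sufficiency also holds for convex feasible sets with balanced utilities, for several resources without ties, and for group-blind features with linearly independent distributions. The remaining results concern this range of $\alpha$.
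2. **The Pareto frontier.** We reduce the limiting frontier to regret minimization under upper bounds on group errors, and describe the minimizers pointwise. Every frontier point that they do not attain forces unbounded errors on a vanishing fraction of stakeholders (Theorem 2). We call this *condensation*.
3. **When scalarized training condenses.** Condensation is forced once the gain from degrading accurate groups exceeds a constant multiple of the excess regret of predict-then-optimize. We find exactly which weights never force it, and give a modified objective that always has a bounded minimizer (Theorem 3).
4. **Who pays.** When condensation is forced and the weights avoid finitely many ratios, we determine up to constants how many stakeholders a near-optimal predictor singles out and what they receive (Theorem 4). Under a slightly stronger optimality requirement, we also identify them. For $\alpha>1$ and equal costs, they are the members of their group who benefit most from the resource.

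Section 2 discusses earlier work, Section 3 sets up the model, Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2 Related Work

We draw on work in prediction-informed allocation, on the side effects of parity, and on two mathematical ideas from other fields.

### 2.1 Prediction-Informed Allocation

Decision-focused learning trains a predictor for the decisions it induces (Elmachtoub and Grigas, 2022). Elmachtoub et al. (2023) compare it with predict-then-optimize (PTO). Garg and Li (2026) study which predictive information allocation problems need. Osei (2026) studies how a parity constraint imposed on predicted outcomes fails on true ones. These papers have no accuracy-parity objective.

Our model and the closed-form allocation (3) come from Wang and Chen (2026). Their theorem bounds the generalization error of a fixed scalarization. We describe the optimizers themselves.

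### 2.2 Parity, Leveling Down and Cherry-Picking

Unequal noise can make parity impossible without degrading some group (Chen et al., 2018). This motivates minimax fairness (Martinez et al., 2020; Diana et al., 2021), which is closely related to bounded group loss (Agarwal et al., 2019). Diana et al. observe that equal errors can be reached by inflating the errors of a minimax solution. Our reduction builds on that observation. The new questions are when inflation leaves downstream welfare intact and what form it must take.

Fairness frontiers for binary decisions are characterized by Liang et al. (2021) and by Wilms and Heitz (2026). Closest in message are Baumann et al. (2022) and Favier and Calders (2024). They show that optimal fair classifiers may have to prefer worse candidates within a group, and the latter use the convexity theorem that we also use. Their decisions are binary. The thresholds in $\alpha$ and the growth of individual harm with the instance size have no counterpart in that setting.

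### 2.3 Condensation and Monotone Objectives

Constraints on two moments of different orders can force the higher moment onto a few coordinates (Szavits-Nossan et al., 2014; Chatterjee, 2017). We borrow the term condensation from that literature. Mean-deviation objectives are known to be monotone only for small deviation weights (Ogryczak and Ruszczyński, 1999). Our repair follows the monotone envelope construction of Maccheroni et al. (2009) and yields a group distributionally robust objective (Sagawa et al., 2020).

## 3 Problem Formulation: End-to-End Fairness on Large Instances

There are $K\ge2$ groups with fixed shares $\pi_k>0$. An instance has $m$ independent stakeholders. The $m_k=\pi_km$ members of group $G_k$ have features and impacts $(x,r)\sim P_k$. We let $m\to\infty$ through values for which the $m_k$ are integers. We write $\mathbb E_k$ for expectation under $P_k$, and use $P=\sum_k\pi_kP_k$ when no group is specified.

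**Assumption 1 (Population).** The impact $r$ and the unit cost $c=c(x)$ lie in $[1,B]$. The feature space is standard Borel, and each group's feature distribution is atomless.

**Assumption 2 (Observed groups).** The feature distributions of the groups are supported on disjoint sets.

A *predictor* is a measurable function $f\ge1$ of the features with $\mathbb Ef^2<\infty$. Appending a random identifier makes any feature distribution atomless.

### 3.1 Fairness Definitions

**Prediction fairness.** The group errors and their mean absolute deviation are
$$\hat M_k(f)=\frac1{m_k}\sum_{i\in G_k}(f(x_i)-r_i)^2,\qquad \mathrm{MAD}(\mathbf e)=\frac1K\sum_k\Big|e_k-\frac1K\sum_le_l\Big|.$$

**Decision fairness.** Fix $\alpha>0$ with $\alpha\ne1$, and put
$$a=1-\alpha,\qquad b=|a|,\qquad \kappa=\frac a\alpha,\qquad \beta=\frac{b-1}{1-ab}>-1.$$
The two-level measure of Wang and Chen equals, up to a positive factor depending on $\alpha$ and $m$,
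$$W(u)=\operatorname{sgn}(a)\sum_k\Big(\frac1m\sum_{i\in G_k}u_i^a\Big)^b.\tag{1}$$
It is increasing, concave and homogeneous of degree $ab$. Products of vectors are taken entrywise. Given predictions $\hat r_i=f(x_i)$, the allocation $d^*(\hat r)$ maximizes $W(\hat rd)$ over $d\ge0$ with $\sum_ic_id_i\le m$. At the excluded value $\alpha=1$, the allocation ignores the predictions.

The three objectives are
$$L_m(f)=\mathbb E\,[\pi\cdot\hat M(f)],\qquad F_m(f)=\mathbb E\,\mathrm{MAD}(\hat M(f)),\qquad R_m(f)=\mathbb E\big[W(r\,d^*(r))-W(r\,d^*(\hat r))\big].\tag{2}$$

### 3.2 Population Objectives

By Proposition 1 of Wang and Chen (2026), stakeholder $i\in G_k$ receives
$$d_i^*=D_k(\hat S)\,c_i^{-1/\alpha}\hat r_i^{\,\kappa},\qquad \hat S_k=\frac1m\sum_{i\in G_k}(\hat r_i/c_i)^\kappa,\qquad D_k(S)=\frac{S_k^\beta}{\sum_lS_l^{1+\beta}}.\tag{3}$$
The realized welfare is therefore $\Psi(\hat S,\hat T)$, where
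$$\hat T_k=\frac1m\sum_{i\in G_k}r_i^ac_i^{-\kappa}\hat r_i^{\,a\kappa},\qquad \Psi(S,T)=\operatorname{sgn}(a)\sum_k\big(D_k(S)^aT_k\big)^b.$$
Let $M(f)$, $S(f)$ and $T(f)$ be the expectations of $\hat M$, $\hat S$ and $\hat T$. The full-information welfare is a smooth function of bounded averages, so its mean is $W^*+O(m^{-1/2})$ for a constant $W^*$. The population regret is $R(f)=W^*-\Psi(S(f),T(f))$.

Two predictors play a special role:
$$\bar r(x)=\mathbb E[r\mid x],\qquad \varphi(x)=\mathbb E[r^a\mid x]^{1/a}.$$
The PTO predictor $\bar r$ minimizes every group error, and we write $M^0=M(\bar r)$. The certainty equivalent $\varphi$ minimizes regret (Lemma 2).

Predictions enter welfare through the powers $\kappa$ and $a\kappa$. The larger one is
$$\tau=\begin{cases}(1-\alpha)/\alpha,&\alpha<1,\\ (\alpha-1)^2/\alpha,&\alpha>1,\end{cases}\qquad\text{and}\qquad \tau<2\iff\alpha\in I:=(\tfrac13,\,2+\sqrt3)\setminus\{1\}.$$
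Predicting a large value $H$ on a fraction $H^{-2}$ of a group changes its error by order one. It changes $S$ and $T$ by $O(H^{\tau-2})$. This comparison drives all our results.

## 4 The Price of Accuracy Parity

Assumptions 1 and 2 hold throughout, except where Theorem 1(iii) relaxes them.

### 4.1 When Parity Is Free

We say that parity is *free at $f$* if there are predictors $f_m$ with $F_m(f_m)\to0$ and $\limsup_m[R_m(f_m)-R_m(f)]\le0$.

**Theorem 1 (Sharp range).**

(i) *If $\alpha\in I$, parity is free at every bounded predictor $f$. All group errors of $f_m$ can be made to converge to $\max_kM_k(f)$.*

(ii) *If $\alpha\le1/3$ or $\alpha\ge2+\sqrt3$, parity is free at $\varphi$ only if there is $s\ge0$ such that $\mathbb E_k(\varphi-sr)^2$ is the same for all $k$. For any shares $\pi$, some population violates this condition.*

(iii) *For $\alpha\in I$, parity is also free at a bounded predictor $f$ in the following decision models.*

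- *(a) There is one resource and any compact convex feasible set in $\mathbb R^m_{\ge0}$ that does not depend on the predictions. The optimal predicted utilities under $f$ stay in a fixed compact subset of $(0,\infty)$.*
- *(b) There is a fixed number of resources, each with a budget proportional to $m$. Utilities are $\sum_jr_{ij}d_{ij}$, and squared errors are averaged over resources. Each ratio $f_jc_l/(f_lc_j)$ with $j\neq l$ has an atomless distribution.*

*In the one-budget model and in both of these models, parity stays free if Assumption 2 is weakened to linear independence of the groups' feature distributions.*

The values $\alpha=0.5$, $1.5$ and $2$ used in the main experiments of Wang and Chen all lie in $I$. The last sentence of the theorem shows that hiding the group label need not remove the effect.

### 4.2 The Pareto Frontier

A triple is *achievable* if it is the limit of $(L_m,F_m,R_m)(f_m)$ along some sequence $m\to\infty$. The *frontier* is the set of nondominated achievable triples. A sequence $(f_m)$ *condenses* if
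$$\lim_{t\to\infty}\limsup_m\mathbb E[f_m^2;\,f_m>t]>0.$$
For a sequence with bounded errors, this means that a vanishing fraction of stakeholders carries a fixed amount of error. By (3), their allocations tend to zero if $\alpha>1$ and to infinity if $\alpha<1$.

For $\mathbf e\ge M^0$, define
$$V(\mathbf e)=\inf\{R(f):M_k(f)\le e_k\text{ for all }k\}.\tag{4}$$
This problem contains no disparity term. We call its solutions *bounded-group-loss predictors*.

**Theorem 2 (Frontier).** *Let $\alpha\in I$.*

(i) *The frontier is the set of nondominated points of*
$$\Sigma=\{(\pi\cdot\mathbf e,\ \mathrm{MAD}(\mathbf e),\ V(\mathbf e)):\mathbf e\ge M^0\}.$$

(ii) *Problem (4) has a solution, and every solution $f$ is bounded. For each group there is a nonzero triple $(w_k,\eta_k,\zeta_k)$ with $w_k\ge0$ such that, $P_k$-almost surely,*
$$f(x)\in\operatorname*{arg\,min}_{t\ge1}\Big\{w_k(t-\bar r(x))^2+c(x)^{-\kappa}\big(\eta_kt^\kappa+\zeta_k\varphi(x)^at^{a\kappa}\big)\Big\}.$$

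(iii) *Each frontier point either equals $(\pi\cdot M(f),\mathrm{MAD}(M(f)),R(f))$ for a bounded-group-loss predictor $f$, or is achieved only by condensing sequences.*

The disparity objective thus acts in two ways. It reweights the groups, and it adds error by condensation. Under a common noise model, only the second remains.

**Corollary 1 (Multiplicative noise).** *Let $\alpha\in I$ and $r=\bar r(x)\xi$, where $\xi$ is nonconstant and independent of the features and the group. Then every frontier point has regret $R(\varphi)$. Every frontier point other than that of $\bar r$ is achieved only by condensing sequences.*

These conclusions apply to any training method that reaches the frontier, however it combines the objectives.

### 4.3 Scalarized Training

Fix $\mu>0$ and $\lambda\ge0$. Scalarized FDFL minimizes $J_m=\mu L_m+\lambda F_m+R_m$. Define
$$\Phi(\mathbf e)=\mu\,\pi\cdot\mathbf e+\lambda\,\mathrm{MAD}(\mathbf e),\qquad \Phi^\uparrow(\mathbf e)=\min_{\mathbf z\ge0}\Phi(\mathbf e+\mathbf z),$$
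$$J(f)=\Phi(M(f))+R(f),\qquad J^\uparrow(f)=\Phi^\uparrow(M(f))+R(f),\qquad J^*=\inf_fJ(f).$$
Writing $\bar s$ for the average of a sign vector $s$, we have
$$\Phi(\mathbf e)=\max_{s\in\{\pm1\}^K}w(s)\cdot\mathbf e,\qquad w_k(s)=\mu\pi_k+\frac\lambda K(s_k-\bar s).\tag{5}$$
By linear programming duality, $\Phi^\uparrow(\mathbf e)$ is the maximum of $w\cdot\mathbf e$ over the nonnegative vectors in the convex hull of the $w(s)$. Hence $J^\uparrow$ is a group distributionally robust objective.

**Theorem 3 (When condensation is forced).** *Let $\alpha\in I$.*

(i) *We have $\inf_fJ_m(f)\to J^*=\min_fJ^\uparrow(f)$, and all minimizers of $J^\uparrow$ are bounded. Suppose $J_m(f_m)\to J^*$. Along a subsequence, some minimizer $f$ of $J^\uparrow$ satisfies $M(f)\le\lim M(f_m)$ and $R(f)=\lim R_m(f_m)$. If $J$ has no minimizer, then $(f_m)$ condenses.*

(ii) *There is $C_1$, depending only on $(\alpha,B,\pi,\lambda,\mu)$, such that $J$ has no minimizer whenever*
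$$\Phi(M^0)-\Phi^\uparrow(M^0)>C_1\,[R(\bar r)-R(\varphi)].$$

(iii) *$J$ has a minimizer in every population with shares $\pi$ if and only if*
$$\frac\lambda\mu\le\frac{K^2\min_k\pi_k}{2(K-1)}.$$

Part (i) gives a repair. Training on $J^\uparrow$ can match the limiting regret of FDFL without increasing any group's error and without condensation.

Part (ii) applies when group imbalance is large and PTO already decides well. Large imbalance is where Wang and Chen find the disparity objective most effective. For two equal groups, the bound in (iii) is $\lambda/\mu\le1$. Their scalarized FDFL runs use the ratios $1$, $2$ and $10$.

### 4.4 Who Pays on Finite Instances

Disparity is measured within each instance, so very rare large errors make it fluctuate. This limits condensation. Put
$$H_m=m^{1/(6-2\tau)},\qquad J_m^*(H)=\inf_{f\le H}J_m(f),\qquad H_*=\min\{H,H_m\},$$
where $H\le\infty$ is an optional cap on predictions. Define
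$$\omega(x)=c(x)^{-\kappa}\quad(\alpha<1),\qquad\quad \omega(x)=\big(\varphi(x)/c(x)^{1/\alpha}\big)^{a}\quad(\alpha>1).$$

**Theorem 4 (Scale and location).** *Let $\alpha\in I$. Suppose that $J$ has no minimizer and that $2j\lambda\ne K^2\mu\pi_k$ for all $k$ and all $1\le j<K$. For all sufficiently large $m$ and $H$, the following hold with constants independent of $m$, $H$ and $f$.*

(i) *$J_m^*(H)-J^*\asymp H_*^{\tau-2}$.*

(ii) *For each fixed $C_2$ there is $\theta\in(0,1)$ such that every $f\le H$ with $J_m(f)\le J_m^*(H)+C_2H_*^{\tau-2}$ satisfies*
$$P(\theta H_*\le f\le H_*/\theta)\asymp H_*^{-2}.$$
*With probability tending to one as $m\to\infty$, an instance contains $\asymp mH_*^{-2}$ stakeholders with predictions in this band. Each of them receives $\asymp H_*^\kappa$ times their full-information allocation.*

(iii) *Let $H=\sqrt m$, $f_m\le H$ and $J_m(f_m)\le J_m^*(H)+o(H_m^{\tau-2})$. For a random stakeholder in the band, the excess of $\omega(x)$ over its essential infimum in that stakeholder's group tends to zero in probability.*

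Without a cap, the theorem gives the following orders.

| $\alpha$ | Gap to $J^*$ | Prediction in the band | Stakeholders affected | Their relative allocation |
|---|---|---|---|---|
| $1/2$ | $m^{-1/4}$ | $m^{1/4}$ | $m^{1/2}$ | $m^{1/4}$ |
| $3/2$ | $m^{-11/34}$ | $m^{3/17}$ | $m^{11/17}$ | $m^{-1/17}$ |
| $2$ | $m^{-3/10}$ | $m^{1/5}$ | $m^{3/5}$ | $m^{-1/10}$ |

For $\alpha>1$, part (iii) says that resources are withdrawn from the members with the largest $\varphi/c^{1/\alpha}$. For $\alpha<1$, the members who are most expensive to serve receive a windfall.

The results have three limitations. First, they are asymptotic, with weights fixed relative to the normalization (1), and some exponents are small. Second, they concern unrestricted predictors. They do not show that the networks trained by Wang and Chen condense, or which frontier point a given gradient rule reaches. Third, Theorems 2–4 and the sharpness of $I$ are proved only for one budget and observed groups.

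## 5 Conclusion and Discussion

For large single-budget instances under our assumptions, accuracy parity is always compatible with optimal decisions exactly when $\alpha\in I$. This compatibility can rest on severe mistreatment of a few stakeholders. The three E2EFO scores do not reveal that mistreatment, and optimizing them can require it. An audit should therefore also examine extreme predictions and allocations. In training, replacing $\Phi$ by $\Phi^\uparrow$ removes the incentive at no cost in limiting regret or in any group's error.

Several questions remain open. These include the frontier for $\alpha$ outside $I$, the frontier with several resources, and the speed at which gradient training of a finite network moves toward condensation.

## Appendix A Supporting Lemmas

The letter $C$ denotes a positive constant that may change between occurrences and never depends on $m$ or $H$. We use four classical facts.

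- **(F1)** Given finitely many finite atomless signed measures and a measurable $0\le g\le1$, there is a set whose measure under each equals the corresponding integral of $g$ (Lyapunov's theorem; Dvoretzky et al., 1951).
- **(F2)** Let $g_n$ be uniformly integrable $\mathbb R^d$-valued functions on a probability space, with convergent integrals. There is an integrable $g$ such that $\int g=\lim\int g_n$ and $g(x)$ is almost surely a limit point of $(g_n(x))$ (Artstein, 1979).
- **(F3)** For independent centered $X_i$ and $1\le p\le2$, $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ (von Bahr and Esseen, 1965).
- **(F4)** For independent symmetric $X_i$, $\mathbb E|\sum X_i|\ge C^{-1}\mathbb E(\sum X_i^2)^{1/2}$ (Khintchine's inequality).

### A.1 Stability of the Allocation

Let $\nu$ be either $P$ or the uniform measure on an instance. Read the averages in (1) and (3) as $\nu$-integrals. Fix utilities $u$ with values in $[C^{-1},C]$. Let $q_k$ be the probability measure on group $k$ with $\nu$-density proportional to $u^a$, and let $v_k=(\int_{G_k}u^a\,d\nu)^b$. Both these densities and the $v_k$ are of order one.

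For a function $y\ge0$ with $y$ and $y^a$ integrable,
$$W(uy)=\operatorname{sgn}(a)\sum_kv_k\Big(\int y^a\,dq_k\Big)^b.$$
The linear term of this expression at $y=1$ is
$$\Lambda(y)=b^2\sum_kv_k\int(y-1)\,dq_k.$$

For $p<1$ with $p\neq0$, put $\psi_p(y)=y-1-(y^p-1)/p$. This function is convex and nonnegative, and it vanishes only at $1$, where its second derivative is positive. Checking the behavior at $0$, $1$ and $\infty$ gives
$$|y-1|+|y^a-1|\le C\big(\psi_a(y)+\psi_a(y)^{1/2}\big).\tag{6}$$

**Lemma 1.** *We have $W(u)+\Lambda(y)-W(uy)\ge C^{-1}\min\{1,\int\psi_a(y)\,d\nu\}$.*

*Proof.* Put $\bar y_k=\int y\,dq_k$ and $\tilde y_k=(\int y^a\,dq_k)^{1/a}\le\bar y_k$. The left side equals
$$b^2\sum_kv_k\big[\bar y_k-\tilde y_k+\psi_{ab}(\tilde y_k)\big].$$
Also $\int\psi_a(y)\,dq_k=\bar y_k-\tilde y_k+\psi_a(\tilde y_k)$. Since $ab<1$, we have $\min\{1,\psi_a\}\le C\psi_{ab}$, and the claim follows. $\square$

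**Lemma 2.** *Let $d^0$ and $d$ be the allocations (3) induced by $\varphi$ and $f$, with all integrals finite. Then $\Gamma:=W(\varphi d^0)-W(\varphi d)\ge0$. Suppose that $\tau\ge2$, or that $f$ is bounded by a given constant. If $\Gamma$ is below a small constant, then for some $t>0$,*
$$\int(f/t-\varphi)^2\,d\nu\le C\Gamma.$$

For $\nu=P$, we have $\Gamma=R(f)-R(\varphi)$.

*Proof.* Take $u=\varphi d^0$ and $y=d/d^0$. A superscript $0$ marks quantities computed from $\varphi$. By (3), the measure $v_kq_k$ has $\nu$-density $(D_k^0)^{ab-1}(S_k^0)^{b-1}\,c\,d^0$. By the definition of $\beta$, the prefactor does not depend on $k$. Both allocations exhaust the budget, so $\Lambda(y)=0$. Lemma 1 gives $\Gamma\ge0$, and it gives $\int\psi_a(y)\,d\nu\le C\Gamma$ when $\Gamma$ is small.

On group $k$ we have $y^{1/\kappa}=f/(t_k\varphi)$, where $t_k=(D_k^0/D_k)^{1/\kappa}$. We claim that
$$(y^{1/\kappa}-1)^2\le C\psi_a(y).$$
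This holds on compact subsets of $(0,\infty)$, which covers bounded $f$. It holds for all $y>0$ when $\tau\ge2$. Indeed, for $\alpha<1$ we only need $2/\kappa\le1$ as $y\to\infty$. For $\alpha>1$ we only need $2/|\kappa|\le b$ as $y\to0$. Thus $\int_{G_k}(f/t_k-\varphi)^2\,d\nu\le C\Gamma$.

By (6), $S_k/S_k^0=t_k^\kappa(1+O(\sqrt\Gamma))$. By (3), $t_k^{-\kappa}=D_k/D_k^0$ equals $(S_k/S_k^0)^\beta$ times a factor independent of $k$. Since $\kappa(1+\beta)\ne0$, it follows that $t_k/t_1=1+O(\sqrt\Gamma)$. Take $t=t_1$. $\square$

### A.2 Truncation, Sampling and Added Error

In this subsection $\alpha\in I$, so $\tau<2$. Fix $C_0$ and let $\mathcal F$ be the set of predictors with $\mathbb Ef^2\le C_0$. By Jensen's inequality and $f\ge1$, the vectors $(S(f),T(f))$ for $f\in\mathcal F$ lie in a compact box in $(0,\infty)^{2K}$. The function $\Psi$ is smooth there.

Call $S_k$ the *leading aggregate* if $\alpha<1$, and $T_k$ if $\alpha>1$. In both cases it equals $\pi_k\mathbb E_k[\omega f^\tau]$. The other aggregate involves the smaller power $\tau'=\min\{\kappa,a\kappa\}$.

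On the box, the derivative of $-\Psi$ in each leading aggregate is at least $C^{-1}$. For $\alpha>1$ this is immediate. For $\alpha<1$ we have $-1<\beta<0$, so every $D_l$ has a negative derivative in every $S_k$.

**Lemma 3 (Truncation).** *There is a constant $h\ge B$ such that every $f\in\mathcal F$ satisfies $M(f\wedge h)\le M(f)$ and*
$$R(f)\ge R(f\wedge h)+C^{-1}\mathbb E(f^\tau-h^\tau)_+.$$

*Proof.* The first claim holds because $r\le h$. For the second, apply the mean value theorem on the box. The leading aggregates contribute at least $C^{-1}\mathbb E(f^\tau-h^\tau)_+$. For $t\ge h$,
$$|t^{\tau'}-h^{\tau'}|\le\frac{|\tau'|}\tau h^{\tau'-\tau}(t^\tau-h^\tau).$$
So for large $h$ the other aggregates cancel at most half of that contribution. $\square$

**Lemma 4 (Sampling).** *Let $\delta_m=m^{-\min\{1/2,\,1-\tau/2\}}$. Every $f\in\mathcal F$ satisfies $F_m(f)\ge\mathrm{MAD}(M(f))$ and $R_m(f)\ge R(f)-C\delta_m$. If $f\le\sqrt m$, then also $R_m(f)\le R(f)+C\delta_m$.*

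*Proof.* The first claim is Jensen's inequality. Let $p=\min\{2,2/\tau\}>1$. The summands of $\hat S$ and $\hat T$ have bounded $p$th moments. By (F3), the deviation $(\hat S,\hat T)-(S,T)$ has $L^p$ norm at most $C\delta_m$.

Let $\mathcal E$ be the event that this deviation is below a small constant, so that $\Pr(\mathcal E^c)\le C\delta_m^p$. On $\mathcal E$ we use the Lipschitz continuity of $\Psi$. On $\mathcal E^c$, realized welfare is at most the full-information welfare, which is bounded. This proves the lower bound.

For the upper bound it suffices to show that $\mathbb E[|\Psi(\hat S,\hat T)|;\mathcal E^c]\le C\delta_m$. For $\alpha<1$ this is clear, because realized welfare is nonnegative and bounded above. For $\alpha>1$, put $N=\frac1m\sum_if(x_i)^2\ge1$. Then $\hat T_k\le CN$, and $C^{-1}N^{\kappa/2}\le\hat S_k\le C$ by Jensen's inequality. Hence $|\Psi(\hat S,\hat T)|\le CN^C$.

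If $f\le\sqrt m$, then $N$ is a sum of independent $[0,1]$-valued variables, so $\mathbb E\exp(N)\le\exp(2C_0)$. All moments of $\Psi(\hat S,\hat T)$ are therefore bounded. Hölder's inequality bounds the expectation on $\mathcal E^c$ by $C\Pr(\mathcal E^c)^{1/p}\le C\delta_m$. $\square$

In particular, $R(f)\ge R(\varphi)=\lim_mR_m(\varphi)\ge0$ for every predictor $f$.

**Lemma 5 (Compactness).** *If $(f_n^2)$ is uniformly integrable, then along a subsequence $(M,R)(f_n)\to(M,R)(f)$ for some predictor $f$.*

*Proof.* Pass to a subsequence along which the integrals converge, and apply (F2) in each group to
$$\big(f_n,\ (f_n-\bar r)^2,\ c^{-\kappa}f_n^\kappa,\ \varphi^ac^{-\kappa}f_n^{a\kappa}\big).$$
Every pointwise limit point has the same form. Let $f$ be the first coordinate of the function supplied by (F2). $\square$

**Lemma 6 (Adding error).** *Fix a bounded predictor $f$ and $\mathbf z\ge0$. For all large finite $H$ there is a predictor $g\le H$ with*
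$$M(g)=M(f)+\mathbf z,\qquad |R(g)-R(f)|\le CH^{\tau-2},\qquad \mathbb E|\hat M(g)-M(g)|\le CH/\sqrt m.$$

*Proof.* For large $H$, the quantity $(H-r)^2-(f-r)^2$ lies between $H^2/2$ and $H^2$. By (F1), group $k$ has a feature set $A_k$ on which its $P_k$-integral is $z_k$. Then $P_k(A_k)\le CH^{-2}$. Put $g=H$ on these sets and $g=f$ elsewhere. The aggregates change by $O(H^{\tau-2})$. Also $\mathbb E_k(g-r)^4\le CH^2$, which gives the last bound. $\square$

## Appendix B Proof of Theorem 1

### B.1 A Perturbation Lemma for Convex Feasible Sets

**Lemma 7.** *Let $u$ maximize $W$ over a compact convex set $\mathcal U\subset\mathbb R^m_{\ge0}$, and suppose its entries lie in $[C^{-1},C]$. Let $t_i=H\ge1$ on a set $A$ of at most $\varepsilon m$ stakeholders, and $t_i=1$ elsewhere. Let $uy$ maximize $u'\mapsto W(tu')$ over $\mathcal U$. Along any sequence of such problems with $\varepsilon H^\tau\to0$,*
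$$\frac1m\sum_i\big(|y_i-1|+|y_i^a-1|\big)\to0.$$

*Proof.* Optimality of $u$ gives $\Lambda(y)\le0$, so $\frac1m\sum_iy_i\le C$. Optimality of $uy$ gives $W(tuy)\ge W(tu)\ge W(u)$. We will show that
$$\frac1m\sum_{i\in A}\big(y_i^a+(Hy_i)^a\big)\to0.\tag{7}$$
This suffices. The group sums in (1) are bounded for $uy$ if $\alpha<1$, and for $tuy$ if $\alpha>1$. So (7) gives $W(uy)\ge W(tuy)-o(1)\ge W(u)-o(1)$. Lemma 1 and (6) then give the conclusion.

*Case $\alpha<1$.* By Hölder's inequality,
$$\frac1m\sum_A(Hy_i)^a\le CH^a\varepsilon^\alpha=C(\varepsilon H^\tau)^\alpha.$$
Since $y_i^a\le(Hy_i)^a$, this proves (7).

*Case $\alpha>1$.* Put
$$Z_k=\int(ty)^a\,dq_k,\qquad N=\frac1m\sum_A(Hy_i)^a,\qquad X=\frac1m\sum_AH^ay_i^{-\alpha}.$$
Since $W(tuy)\ge W(u)$, both $Z_k$ and $N$ are bounded.

Let $y'$ equal $1$ on $A$ and $y$ elsewhere. Then $\Lambda(y')\le C\varepsilon$. Jensen's inequality gives the first bound in
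$$C^{-1}\le\int(y')^a\,dq_k\le Z_k+C\varepsilon.$$
Thus $Z_k\asymp1$. Using Lemma 1 in the second step, we obtain
$$W(tuy)\le W(uy')+C\varepsilon\le W(u)+C\varepsilon.$$
Let $y''$ equal $y$ on $A$ and $1$ elsewhere. Then $\int(ty'')^a\,dq_k\le1+CN$, so
$$W(tuy'')\ge W(u)-CN.$$

Let $\gamma$ be the gradient of $y\mapsto W(tuy)$ at the optimum. Since $Z_k\asymp1$, we have $\gamma_i\asymp t_i^ay_i^{-\alpha}/m$. Optimality gives $\sum_i\gamma_i(1-y_i)\le0$. Concavity gives
$$\sum_{i\notin A}\gamma_i(1-y_i)\ge W(tuy'')-W(tuy)\ge-C(N+\varepsilon).$$
Therefore $\sum_A\gamma_i\le\sum_A\gamma_iy_i+C(N+\varepsilon)$, that is, $X\le C(N+\varepsilon)$.

Since $\alpha=b+1$, Hölder's inequality gives
$$\frac1m\sum_Ay_i^a\le(H^bX)^{b/\alpha}\varepsilon^{1/\alpha}=H^\tau X^{b/\alpha}\varepsilon^{1/\alpha}.\tag{8}$$
As $\tau<b$, this implies $N\le X^{b/\alpha}\varepsilon^{1/\alpha}$. Hence $X/\varepsilon\le C(1+(X/\varepsilon)^{b/\alpha})$, and so $X\le C\varepsilon$. The right side of (8) is then at most $C\varepsilon H^\tau$. Since $(Hy_i)^a\le y_i^a$, this proves (7). $\square$

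### B.2 Parts (i) and (iii)

**Construction.** Write $|f|^2$ for the average of the squared coordinates of $f$. By linear independence of the feature distributions, some bounded function $g$ has $\mathbb E_kg=-M_k(f)$ for all $k$. Let $\ell=\sup|g|$. Under Assumption 2 we take $g=-M_k(f)$ on group $k$, so that $\ell=\max_kM_k(f)$.

For large $H$, the function $(g+\ell)/(H^2|f|^2)$ has values in $[0,1]$. By (F1), there is a feature set $A$ with
$$\mathbb E_k[|f|^2;A]=\frac{\ell-M_k(f)}{H^2}\quad\text{for all }k.$$
Put $f^H=Hf$ on $A$ and $f^H=f$ elsewhere. Then $P(A)\le CH^{-2}$ and $M_k(f^H)=\ell+O(1/H)$. By the law of large numbers, $\limsup_mF_m(f^H)\le C/H$.

We apply Lemma 7 to the set of utility vectors that are feasible under the predictions $f$, with $\varepsilon=CH^{-2}$. Since $\tau<2$, we have $\varepsilon H^\tau\to0$ as $H\to\infty$. We now show that realized welfare changes by $o(1)$.

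**One resource.** The utilities are of order one by (3) in part (i), and by assumption in model (a). Each realized utility is of order one and gets multiplied by $y_i$. By Lemma 7, each group sum in (1) changes by $o(1)$.

**Several resources.** At an optimum, all utilities are positive and all budgets are exhausted. There are prices $p_j>0$ such that $\partial_iW\cdot f_j(x_i)\le p_jc_{ij}$, with equality when $d_{ij}>0$. Hence all the derivatives $\partial_iW$ are comparable.

It follows that utilities are comparable within each group, and then that $\partial_iW\asymp u_i^{ab-1}/m$. So all utilities are comparable. The budgets make them of order one, and Lemma 7 applies.

Let $p'$ be the prices under $f^H$. Under either predictor, a stakeholder receives only resources that maximize the ratio of $f_j(x_i)/c_{ij}$ to the price. By the atomless-ratio condition, almost surely at most one stakeholder per pair of resources is tied at any price vector. Set aside the $O(1)$ stakeholders tied at $p$ or $p'$. Everyone else uses a single resource, and can move from $j$ to $l$ only if $p'_l/p_l<p'_j/p_j$.

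Since $\sum_i|y_i-1|=o(m)$, the total consumption of those who keep their resource changes by $o(m)$. For the same reason, any $o(m)$ stakeholders consume $o(m)$. Order the resources by decreasing $p'_j/p_j$, so that the first has no arrivals. Each budget is exhausted both times, so a resource with $o(m)$ arrivals has $o(m)$ departures. By induction, only $o(m)$ stakeholders move.

Realized utility is multiplied by $y_i$ for those who keep their resource, and by a factor of order $y_i$ for the rest. By Lemma 7, each group sum again changes by $o(1)$.

**Expectations.** For fixed $H$, at most $CH^{-2}m$ stakeholders fall in $A$ with probability tending to one. On every instance, the new predicted welfare lies between $W(u)$ and $W(Hu)$, and true and predicted impacts differ by a factor of at most $CH$. So realized welfare is bounded in terms of $H$ alone. Therefore
$$\lim_{H\to\infty}\limsup_m|R_m(f^H)-R_m(f)|=0.$$
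Letting $H$ grow sufficiently slowly with $m$ completes the proof. $\square$

### B.3 Part (ii)

Suppose that $R_m(f_m)\le R_m(\varphi)+o(1)$. Let $d$ and $d^0$ be the allocations induced by $f_m$ and $\varphi$. For the stated values of $\alpha$, the function $s\mapsto\operatorname{sgn}(a)s^b$ is concave. Conditioning on the features gives $\mathbb EW(rd)\le\mathbb EW(\varphi d)$. Since $d^0$ is bounded above and below, $\mathbb EW(rd^0)=\mathbb EW(\varphi d^0)+o(1)$.

Hence the nonnegative gap $\Gamma$ of Lemma 2, computed on the instance, satisfies $\mathbb E\Gamma\to0$. As $\tau\ge2$, there is a random $s=1/t>0$ with
$$\frac1m\sum_i\big(sf_m(x_i)-\varphi(x_i)\big)^2\to0\quad\text{in probability}.$$
Because $f_m\ge1$ and $\varphi\le B$, we have $s\le2B$ with probability tending to one.

Put $e_k(s)=\mathbb E_k(\varphi-sr)^2$. The law of large numbers holds uniformly for this quadratic on $[0,2B]$, so $s^2\hat M_k(f_m)=e_k(s)+o_P(1)$. With probability tending to one,
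$$\mathrm{MAD}(\hat M(f_m))\ge\frac1{4B^2}\Big(\min_{0\le s'\le2B}\mathrm{MAD}(\mathbf e(s'))-o_P(1)\Big).$$
If $F_m(f_m)\to0$, the minimum must be zero. This is the stated condition.

For a violating population, let $\xi$ be uniform on $\{1,2\}$ and independent of the features. Take $r=\xi$ in a smallest group, say group 1, and $r=2\xi$ in the others. Then $e_2(s)=4e_1(s)>0$ for every $s$. $\square$

## Appendix C Proofs of Theorems 2 and 3

We use the following consequence of Lemmas 3–5.

**(★)** *If $M(f_m)\to\mathbf e$ and $R_m(f_m)\to\rho$, then some predictor $f$ has $M(f)\le\mathbf e$ and $R(f)\le\rho$. If $(f_m)$ does not condense, we may take $M(f)=\mathbf e$.*

For the first claim, apply Lemma 5 to $f_m\wedge h$. For the second, apply it to $f_m$, whose squares are then uniformly integrable.

### C.1 Proof of Theorem 2

*Part (ii).* Problem (4) is feasible because $\mathbf e\ge M^0$, and its feasible predictors have uniformly bounded second moments. Truncating a minimizing sequence by Lemma 3 and applying Lemma 5 gives a solution. By Lemma 3, every solution $f$ is at most $h$ almost surely.

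Fix $k$, and let $\eta$ and $\zeta$ be the derivatives of $-\Psi$ in $S_k$ and $T_k$ at $f$. Consider the points
$$\Big(M_k(g)-e_k,\ \ \eta\,[S_k(g)-S_k(f)]+\zeta\,[T_k(g)-T_k(f)]\Big),$$
where $g$ ranges over predictors. By (F1), they form a convex set. This set misses the open negative quadrant. Otherwise (F1) would let us mix a small share of $g$ into $f$ on group $k$, which would keep feasibility and lower regret.

Separation gives a nonzero pair $(w,w')\ge0$ whose inner product with each of these points is nonnegative. At $g=f$ the inner product is at most zero. So $f$ minimizes $wM_k+w'(\eta S_k+\zeta T_k)$.

It therefore minimizes the integrand almost surely. If not, changing $f$ to a rational constant on a set of positive measure would lower the integral. The resulting triple is nonzero because $\zeta\ne0$.

*Part (i).* Let $f$ solve (4). Apply Lemma 6 with $\mathbf z=\mathbf e-M(f)$ and $H=H_m=o(\sqrt m)$, followed by Lemma 4. This shows that every point of $\Sigma$ is achievable.

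Conversely, take a sequence achieving some triple, and pass to a subsequence with $M(f_m)\to\mathbf e$. By Lemma 4 and (★), the triple is at least $(\pi\cdot\mathbf e,\mathrm{MAD}(\mathbf e),V(\mathbf e))$. So $\Sigma$ and the achievable set have the same nondominated points.

*Part (iii).* Suppose a frontier point is achieved by a sequence that does not condense. Then (★) gives $f$ with $M(f)=\mathbf e$, and the point is at least $(\pi\cdot\mathbf e,\mathrm{MAD}(\mathbf e),R(f))$. This triple is in turn at least the achievable point of $\Sigma$ indexed by $\mathbf e$. Nondomination forces equality in both steps. In particular, $f$ solves (4). $\square$

*Proof of Corollary 1.* Here $\bar r$ is a constant multiple of $\varphi$, and (3) is invariant under scaling of the predictor. Hence $V\equiv R(\varphi)$. By Lemma 2, every bounded-group-loss predictor has the form $s\bar r$. Its error vector is $(1+(s-1)^2/\operatorname{Var}\xi)M^0$, so it is dominated unless $s=1$. Now apply Theorem 2(iii). $\square$

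### C.2 Proof of Theorem 3

*Part (i).* The function $\Phi^\uparrow$ is Lipschitz and nondecreasing, and $\mu\,\pi\cdot\mathbf e\le\Phi^\uparrow(\mathbf e)\le\Phi(\mathbf e)$. By Lemmas 3 and 5, $J^\uparrow$ has a minimizer $f_0$, and every minimizer is at most $h$.

Apply Lemma 6 to $f_0$, with $\mathbf z$ attaining the minimum that defines $\Phi^\uparrow(M(f_0))$. Letting $H\to\infty$ gives $J^*=\min J^\uparrow$. With Lemma 4, the same construction gives
$$J_m^*(H)\le J^*+C\big(H^{\tau-2}+H/\sqrt m+\delta_m\big)\quad\text{for large }H\le\sqrt m.\tag{9}$$
Lemma 4 also gives $J_m(f)\ge J(f)-C\delta_m$ whenever $J_m(f)\le J^*+1$. Thus $\inf J_m\to J^*$.

Now suppose $J_m(f_m)\to J^*$. Pass to a subsequence with $M(f_m)\to\mathbf e$ and $R_m(f_m)\to\rho$. The predictor from (★) satisfies
$$J^*\le\Phi^\uparrow(M(f))+R(f)\le\Phi(\mathbf e)+\rho\le J^*.$$
The middle inequality holds term by term. So $f$ minimizes $J^\uparrow$ and $R(f)=\rho$. If the sequence does not condense, then $M(f)=\mathbf e$ and $f$ minimizes $J$.

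*Part (ii).* Put $\Delta=R(\bar r)-R(\varphi)$, and suppose that $f$ minimizes $J$. We show that $\Phi(M^0)-\Phi^\uparrow(M^0)\le C\Delta$. The left side is bounded, so we may assume that $\Delta$ is small.

By part (i), $f$ also minimizes $J^\uparrow$, so $f\le h$. Since $J(f)\le J(\bar r)\le C$, the level $h$ and all constants below depend only on $(\alpha,B,\pi,\lambda,\mu)$.

Let $e=\min_k\mathbb E_k(f-\bar r)^2$. Then $M(f)-e\mathbf 1\ge M^0$, so $\Phi(M(f))\ge\Phi^\uparrow(M^0)+\mu e$. Comparing with $J(f)=J^*\le\Phi^\uparrow(M^0)+R(\bar r)$ gives
$$\mu e+R(f)-R(\varphi)\le\Delta,\qquad \Phi(M(f))\le\Phi^\uparrow(M^0)+\Delta.$$

Apply Lemma 2 to $f$ and to $\bar r$. Both scale factors are of order one, so $\mathbb E(f-s\bar r)^2\le C\Delta$ for some $s$. On the group attaining $e$, the bounds $e\le\Delta/\mu$ and $\bar r\ge1$ then force $|s-1|\le C\sqrt\Delta$. Hence $\mathbb E(f-\bar r)^2\le C\Delta$, and
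$$\Phi(M^0)\le\Phi(M(f))+C\Delta\le\Phi^\uparrow(M^0)+C\Delta.$$

*Part (iii).* The smallest slope in (5) is $\mu\min_k\pi_k-2(K-1)\lambda/K^2$. If it is nonnegative, then $\Phi=\Phi^\uparrow$, and part (i) gives a minimizer.

Otherwise take the population from Appendix B.3. There $\Delta=0$, a smallest group has error $1/4$, and the other groups have error $1$. The derivative of $\Phi$ at $M^0$ in that group's coordinate is this negative slope. So $\Phi^\uparrow(M^0)<\Phi(M^0)$, and part (ii) applies. $\square$

## Appendix D Proof of Theorem 4

Put $\varepsilon_m=H_m^{\tau-2}=H_m/\sqrt m$. Since $0<\tau<2$, the quantities $\delta_m$, $m^{-1/2}$ and $H_m^{-2}$ are all $o(\varepsilon_m)$. Applying (9) at height $H_*$ proves the upper bound in part (i).

### D.1 Inequalities for Every Predictor

Let $J_m(f)\le J^*+1$, so that $\mathbb Ef^2\le C$. Take $h$ from Lemma 3, and put
$$g=f\wedge h,\qquad z=(f-r)^2-(g-r)^2\ge0,\qquad U=\mathbb E(f^\tau-h^\tau)_+.$$
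Let $\hat Z_k$ be the average of $z$ over $G_k$, and let $\hat Z_k'$ be an independent copy.

**Step 1: fluctuations are penalized linearly.** Since $g$ is bounded,
$$\mathbb E\Phi(\hat M(f))\ge\mathbb E\Phi(M(g)+\hat Z)-Cm^{-1/2}.$$
Fix $k$ and condition on the other groups. As a function of $\hat Z_k\in[0,\infty)$, the quantity $\Phi(M(g)+\hat Z)$ is convex, piecewise linear and coercive. Its minimum is at least $\Phi^\uparrow(M(g))$.

Its slopes are among the $w_k(s)$ in (5). Each of these is either positive or equal to $\mu\pi_k-2j\lambda/K^2$ with $1\le j<K$, so none is zero. The function therefore exceeds its minimum by at least $C^{-1}|\hat Z_k-s^*|$, where the minimizer $s^*$ depends only on the other groups. By independence and the triangle inequality,
$$\mathbb E\Phi(\hat M(f))\ge\Phi^\uparrow(M(g))+C^{-1}\mathbb E|\hat Z_k-\hat Z_k'|-Cm^{-1/2}.$$

**Step 2: large predictions cause fluctuations.** Let $1\le t\le\sqrt m$. Put $Q=\{i\in G_k:f(x_i)>t\}$ and $p=P_k(f>t)\le Ct^{-2}$. By (F4) and the Cauchy–Schwarz inequality,
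$$\mathbb E|\hat Z_k-\hat Z_k'|\ge\frac1{Cm_k}\sum_{i\in G_k}\mathbb E\left[\frac{|z_i-z_i'|\,\mathbf 1\{i\in Q\}}{\sqrt{1+|Q\setminus\{i\}|}}\right].$$
In each term, the numerator and denominator are independent. The numerator has mean at least $\mathbb E_k[z;f>t]-p\,\mathbb E_kz$. By Jensen's inequality, the reciprocal of the denominator has mean at least $(1+m_kp)^{-1/2}\ge t/(C\sqrt m)$. Hence
$$\mathbb E|\hat Z_k-\hat Z_k'|\ge\frac t{C\sqrt m}\,\mathbb E_k[z;f>t]-Cm^{-1/2}.$$

**Step 3: combining the bounds.** Average Steps 1 and 2 over $k$ with weights $\pi_k$. Add the regret bounds of Lemmas 3 and 4, and use $J^\uparrow(g)\ge J^*$. With $\Gamma=J_m(f)-J^*+C\delta_m$, we obtain
$$U+\frac t{\sqrt m}\,\mathbb E[z;f>t]\le C\Gamma.$$
For $h\le f\le t$ we have $z\le f^2-h^2\le\frac2\tau t^{2-\tau}(f^\tau-h^\tau)$. Therefore, for $1\le t\le\sqrt m$,
$$U\le C\Gamma,\qquad \mathbb E[z;f\le t]\le Ct^{2-\tau}\Gamma,\qquad \mathbb E[z;f>t]\le C\frac{\sqrt m}t\,\Gamma.\tag{10}$$

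**Step 4: some error must lie above $h$.** Since $J$ has no minimizer, Lemma 5 gives $\rho\in(0,1)$ such that $J\ge J^*+2\rho$ on all predictors bounded by $h$. By Lemmas 3 and 4,
$$J^*+2\rho\le J(g)\le J(f)+C\,\mathbb Ez\le J_m(f)+C\,\mathbb Ez+C\delta_m.$$
So for large $m$,
$$J_m(f)\le J^*+\rho\quad\Longrightarrow\quad\mathbb Ez\ge C^{-1}.\tag{11}$$

### D.2 Parts (i) and (ii)

For the lower bound in part (i), we may assume that $f\le H$ and $J_m(f)\le J^*+\rho$. Use (10) with $t=H_*$. If $H\le H_m$, the event $\{f>t\}$ is empty. Otherwise $\sqrt m/t=t^{2-\tau}$. In both cases (11) gives $\Gamma\ge C^{-1}H_*^{\tau-2}$. Since $\delta_m=o(\varepsilon_m)$ and $\varepsilon_m\le H_*^{\tau-2}$, part (i) follows.

In part (ii) we have $\Gamma\le CH_*^{\tau-2}$, and (11) applies for large $m$ and $H$. By (10),
$$\mathbb E[z;f\le\theta H_*]\le C\theta^{2-\tau},\qquad \mathbb E[z;f>H_*/\theta]\le C\theta.$$
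Choose $\theta$ so that these bounds sum to at most half of the lower bound in (11). The band then carries at least a constant amount of $\mathbb Ez$. On the band $z\le H_*^2/\theta^2$, so its probability is at least $C^{-1}H_*^{-2}$. Markov's inequality gives the matching upper bound.

The number of stakeholders in the band is a sum of independent indicators whose mean is $\asymp mH_*^{-2}\to\infty$. It therefore concentrates around that mean. On the event $\mathcal E$ of Lemma 4 we have $D_k(\hat S)\asymp1$, so (3) gives $d_i^*\asymp H_*^\kappa$ on the band. Full-information allocations are of order one.

### D.3 Part (iii)

Write $f=f_m$, and let $\omega_k$ be the essential infimum of $\omega$ in group $k$. Suppose the claim fails. Then for some $k$ and $\eta>0$, along a subsequence, the feature set
$$A=\{x\text{ in group }k:\ \theta H_m\le f(x)\le H_m/\theta,\ \ \omega(x)\ge\omega_k+2\eta\}$$
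has probability $\asymp H_m^{-2}$. We move these large predictions to other stakeholders and obtain a better predictor.

By (10), $P_k(f>2h)\le CU\to0$. So group $k$ contains a set $A'\subset\{\omega\le\omega_k+\eta,\ f\le2h\}$ with $P_k(A')=P_k(A)$. By the isomorphism theorem for atomless standard Borel measures (Kechris, 1995, Theorem 17.41), there is a measure-preserving involution $\sigma$ that exchanges $A$ and $A'$ and fixes all other points. Define
$$\tilde f(x)=1,\qquad \tilde f(\sigma x)=f(x)-\bar r(x)+\bar r(\sigma x)\qquad(x\in A),$$
and put $\tilde f=f$ elsewhere. For large $m$ we have $1\le\tilde f\le\sqrt m$ and $\mathbb E\tilde f^2\le C$.

**Prediction objectives.** Couple $(x,r)$ with $(\sigma x,r')$. Here $r'=r$ if $\sigma x=x$, and otherwise $r'$ is drawn from the conditional law of the impact at $\sigma x$. Both pairs have law $P_k$. Put $\xi=r-\bar r(x)$ and $\xi'=r'-\bar r(\sigma x)$, which are bounded and centered given $x$. For $x\in A$,
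$$(\tilde f(\sigma x)-r')^2-(f(x)-r)^2=2(f(x)-\bar r(x))(\xi-\xi')+\xi'^2-\xi^2.$$
This difference is $O(1)$ for $x\in A'$ and zero elsewhere. It therefore has mean $O(H_m^{-2})$ and variance $O(1)$. Since $\Phi$ is Lipschitz,
$$\big|\mathbb E\Phi(\hat M(\tilde f))-\mathbb E\Phi(\hat M(f))\big|\le C(H_m^{-2}+m^{-1/2})=o(\varepsilon_m).$$

**Regret.** The change in the leading aggregate of group $k$ is at most
$$\pi_k\mathbb E_k\big[(\omega_k+\eta)(f+B)^\tau-(\omega_k+2\eta)f^\tau;\,A\big]+CH_m^{-2}\le-C^{-1}\varepsilon_m.$$
The other aggregate changes by $O(H_m^{\max\{\tau',0\}-2})=o(\varepsilon_m)$. The mean value theorem gives $R(\tilde f)\le R(f)-C^{-1}\varepsilon_m$.

By Lemma 4, $J_m(\tilde f)\le J_m(f)-C^{-1}\varepsilon_m$ for large $m$. This contradicts $J_m(f)\le J_m^*(\sqrt m)+o(\varepsilon_m)$. $\square$
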